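# On the Spectral Radius in Dynamic Programming with a Variable Discount Factor

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the decision model of Schäl [17] the discount factor $\beta$ depends on the state, the action and the next state. It may exceed one, and the data need only be measurable in the state. For bounded rewards, Schäl's existence theorems apply under his condition K: for some $n$, the expected product of the first $n$ discount factors is less than one, uniformly in all initial states and all plans. The same condition underlies the recent theory of Peng, Stachurski and Yeh [14].

Two questions remain. Can K be decided by examining the stationary plans one at a time? And if K fails, is the growth of the discount products still governed by an optimality equation and by a stationary plan? The second question is the problem of growth optimality for branching chains [16]. When $\log\beta$ is a reward, it is the problem of maximizing the risk-sensitive average reward [9].

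We consider arbitrary Borel state and action spaces and assume only that the expected one-step discount factor is bounded. Let $L_f$ be the discounted transition operator of a stationary plan $f$, acting on bounded functions. Write $\rho(f)$ for its spectral radius and $\rho_e(f)$ for its essential spectral radius. Let $U=\sup_f L_f$ and $\rho^*=\lim\|U^n1\|^{1/n}$, so that K means $\rho^*<1$. Our main result (Theorem 6.2) is the following alternative.

*If $\rho^*>0$, then some stationary plan has $\rho_e(f)=\rho^*$, or else the equation $Uh=\rho^*h$ has a bounded, non-negative, upper semianalytic solution $h\ne0$.*

It has two principal consequences.

First, $\rho^*=\sup_f\rho(f)$ in every such model (Theorem 7.1). The supremum is attained if the action sets are compact and the discounted transition law is setwise continuous in the action. In that case K holds if and only if each stationary plan, taken by itself, has a bounded return for the reward $1$ (Theorem 7.2).

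Second, the growth problem is solved at every initial state where the optimal growth rate exceeds $\rho_e^*=\sup_f\rho_e(f)$ (Theorem 8.1). At these states the rate is a limit, and it determines the optimal $n$-stage value up to a polynomial factor. One universally measurable stationary plan is $\varepsilon$-optimal at all of them. Under the compactness and continuity just mentioned, one Borel stationary plan is optimal at all of them. No irreducibility and no continuity in the state are needed. If the discounted transition law has a bounded density with respect to a finite measure, then $\rho_e^*=0$ and every state is covered. At the level $\rho_e^*$ itself the conclusion can fail. We do not treat minimization of the growth rate.

For finite models, results of both kinds are due to Veinott [19], Howard and Matheson [9], Rothblum and Whittle [16], and Blondel and Nesterov [4]; see also Section 5.1 of [14]. The closest predecessors of Section 7 for infinite state spaces are van Hee and Wessels [7] and Pliska [15]. The former relate contracting weights to spectral radii on denumerable spaces. The latter studies transient models under uniformity or compactness and continuity hypotheses. Anantharam and Borkar [1] treat the growth problem on compact state spaces under continuity in both state and action.

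The number $\rho^*$ is the joint spectral radius of the operators $L_f$, so Theorem 7.1 is a formula of the type of Berger and Wang [2]. In infinite dimensions such formulas fail in general [6]. The known substitutes [11, 18] concern precompact families and contain a joint essential radius as an extra term. Similarly, the nonlinear Krein–Rutman theorem of Nussbaum [12] bounds the non-compactness of the nonlinear map itself. Our hypothesis concerns each linear operator $L_f$ separately, and no iterate of $U$ need be compact even if every $L_f^2$ is.

Some ingredients of the proof are classical. Normalized resolvents go back to Krein and Rutman [10], and the piecing together of stationary plans is reminiscent of Ornstein [13]. The reference measure in Section 5 is modelled on Doeblin's condition and on the descriptions of the essential spectral radius of a single kernel by Wu [20] and Hennion [8].

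## 2. The Decision Model

The model consists of the following objects, as in [17].

(i) The state space $S$ and the action space $A$ are non-empty Borel subsets of Polish spaces.

(ii) $D\subset S\times A$ is a Borel set containing the graph of a Borel map from $S$ to $A$. Its section $D_s$ is the set of actions admissible at $s$.

(iii) The transition law $q$ is a Borel transition probability from $D$ to $S$.

(iv) The discount factor $\beta:D\times S\to[0,\infty)$ is a Borel function.

We call $Q(s,a,dt)=\beta(s,a,t)\,q(s,a,dt)$ the discounted transition law, and write $Qu(s,a)=\int Q(s,a,dt)\,u(t)$. The following is assumed throughout.

**Assumption M.** There is a constant $b\ge1$ such that $Q(s,a,S)\le b$ for all $(s,a)\in D$.

This holds if $\beta$ is bounded. It also covers weighted norms: if $w>0$ is Borel and $Qw/w$ is bounded, one may replace $\beta(s,a,t)$ by $\beta(s,a,t)w(t)/w(s)$.

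A plan $\pi$ is Borel measurable and may be randomized and history dependent. Let $F$ be the set of Borel maps $f$ with $f(s)\in D_s$ for all $s$. We identify $f\in F$ with the stationary plan that always uses $f$. Put
$$G_n(s)=\sup_\pi E_\pi\big(\beta(s_1,a_1,s_2)\cdots\beta(s_n,a_n,s_{n+1})\mid s_1=s\big).$$
With $\|u\|=\sup|u|$, *condition K* says that $\|G_n\|<1$ for some $n$.

The next assumption is used only where it is mentioned.

**Assumption C.** Each $D_s$ is compact, and $Q(s,\cdot,B)$ is continuous on $D_s$ for every $s\in S$ and every Borel set $B$.

Under it, $Qu(s,\cdot)$ is continuous for every bounded Borel function $u$. By Lemma 5.2 of [17], it holds in the models of that paper whose action sets are compact.

## 3. Selection Theorems

A function $u$ is upper semianalytic if all sets $\{u>t\}$ are analytic. Such functions are universally measurable. Their class is stable under sums, positive multiples, and countable suprema and infima.

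A *rule* is a universally measurable map $f$ with $f(s)\in D_s$ for all $s$. Rules may be pieced together along a countable universally measurable partition. The kernels they define may be composed and integrated ([3], Propositions 7.45 and 7.46). We quote two results.

**Lemma 3.1.** *Let $u\ge0$ be bounded.*

(a) *If $u$ is upper semianalytic, so is $\sup_{a\in D_s}Qu(s,a)$. For every $\eta>0$ there is a rule $f$ with $Qu(s,f(s))\ge\sup_{a\in D_s}Qu(s,a)-\eta$ for all $s$.*

(b) *If Assumption C holds and $u$ is Borel, then this supremum is Borel and is attained for all $s$ by some $f\in F$.*

Part (a) is contained in Propositions 7.47, 7.48 and 7.50 of [3], and part (b) in Corollary 1 of [5].

Given a finite measure, a rule coincides with a Borel map outside a Borel null set. By (ii) it therefore coincides with a member of $F$ outside that set.

## 4. The Operators L and U

For a rule $f$ put
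$$L_fu(s)=Qu(s,f(s)),\qquad Uu(s)=\sup_{a\in D_s}Qu(s,a).$$
These are the operators $\tilde L_f$ and $\tilde U$ of [17]. We have
$$G_n=U^n1.\tag{4.1}$$
The inequality $\le$ follows by successive conditioning. For the converse, compose $n$ rules $f_1,\dots,f_n$ supplied by Lemma 3.1(a). Then replace them in turn by members of $F$ that agree with them almost everywhere for $\delta_s,\ \delta_sL_{f_1},\dots$

**Lemma 4.1.** *For every rule $f$ and every probability $p$ on $S$ there is $f'\in F$ such that, for $p$-almost all $s$, $L_{f'}^n1(s)=L_f^n1(s)$ for all $n$.*

*Proof.* Choose $f'=f$ outside a Borel set $N$ that is null for $\sum_n(2b)^{-n}pL_f^n$. For $p$-almost all $s$, all the measures $\delta_sL_f^n$ vanish on $N$. For such $s$, induction gives $\delta_sL_{f'}^n=\delta_sL_f^n$. ∎

For $f\in F$ we regard $L_f$ as an operator on the Banach space $\mathcal B$ of bounded Borel functions. Put
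$$\rho(f)=\lim_n\|L_f^n1\|^{1/n},\qquad \rho_e(f)=\lim_n\Big(\inf_{T\text{ compact}}\|L_f^n-T\|\Big)^{1/n},$$
$$\rho^*=\lim_n\|G_n\|^{1/n},\qquad \rho_e^*=\sup_{f\in F}\rho_e(f).$$
By submultiplicativity each limit exists and equals the corresponding infimum. Hence K is equivalent to $\rho^*<1$. Clearly $\rho_e(f)\le\rho(f)\le\rho^*$.

A universally measurable set $Y$ is *absorbing* if $Q(s,a,S\setminus Y)=0$ for all $s\in Y$ and $a\in D_s$. For such a set put
$$\rho^*(Y)=\lim_n\|1_YG_n\|^{1/n},\qquad U_Yu=1_Y\,Uu.$$
Let $\mathcal A(Y)$ consist of the functions $1_Yv$ with $v\ge0$ bounded and upper semianalytic. This class is stable under non-negative linear combinations and under lower limits of bounded sequences.

Since $U_Y(1_Yv)=1_YUv$, the operator $U_Y$ maps $\mathcal A(Y)$ into itself. For $u\in\mathcal A(Y)$ and $\eta>0$ there is a rule with $L_fu\ge U_Yu-\eta$. Further, $U_Y$ is monotone, positively homogeneous, subadditive, and Lipschitz with constant $b$. It commutes with bounded increasing limits. By Fatou's lemma,
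$$U_Y(\liminf u_n)\le\liminf U_Yu_n\tag{4.2}$$
for bounded sequences in $\mathcal A(Y)$. Under Assumption C, if $Y$ is Borel, $U_Y$ preserves Borel functions.

**Lemma 4.2.** *Let $Y\ne\emptyset$ be absorbing, $z>0$ and $z\rho^*(Y)<1$. The iterates of $u\mapsto1_Y+zU_Yu$, starting at $0$, increase to a function $H_z\in\mathcal A(Y)$ with $H_z=1_Y+zU_YH_z$. On $Y$,*
$$z^nG_n\le H_z\le\sum_{i\ge0}z^iG_i\qquad(n\ge0),$$
*and $\|H_z\|\ge(1-z\rho^*(Y))^{-1}$.*

*Proof.* The upper bound follows from subadditivity, and the equation from monotone convergence. The equation gives $zU_YH_z\le(1-1/\|H_z\|)H_z$. Since $1_Y\le H_z$, we obtain $z^nG_n\le(1-1/\|H_z\|)^nH_z$ on $Y$. The two remaining assertions follow. ∎

The restriction of $H_z$ to an absorbing subset of $Y$ is the corresponding function for that subset.

## 5. The Essential Spectral Radius

We write $\mu(h)=\int h\,d\mu$. A number $\lambda>0$ is called *anchored* if there are a probability $\mu$ on $S$ and a constant $c\in(0,1)$ such that
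$$h\le\lambda^{-1}L_fh+c\|h\|\quad\Longrightarrow\quad\mu(h)\ge c\|h\|\tag{5.1}$$
for all rules $f$ and all bounded universally measurable $h\ge0$. The same pair $(\mu,c)$ then anchors every larger number. Dividing $\beta$ by $\lambda$ reduces statements about $\lambda$ to the case $\lambda=1$, with a new constant $b$.

Condition (5.1) is uniform over all plans. The next theorem derives it from a property of the individual plans.

**Theorem 5.1.** *If $\lambda>0$ and $\rho_e(f)<\lambda$ for each $f\in F$, then $\lambda$ is anchored.*

*Proof.* Let $\lambda=1$, and suppose that $1$ is not anchored. Then for every finite measure $m$ and every $\eta>0$ there are a function $h\ge0$ and a rule $f$ with
$$\|h\|=1,\qquad h\le L_fh+\eta,\qquad m(h)\le\eta.$$
Put $\eta_i=1/(8(i+1)b^i)$ for $i\ge1$. Choose inductively functions $h_i\ge0$ of norm one, rules $f_i$, and states $s_i$ with $h_i(s_i)\ge3/4$, such that
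$$h_i\le L_{f_i}h_i+\eta_i,\qquad \mu_j(h_i)\le2^{-i-2}\eta_i\quad(j<i).$$
Here $\mu_j=\sum_{n=0}^j\delta_{s_j}L_{f_j}^n$, a measure of mass at most $(j+1)b^j$.

Let $E_i=\{h_i>\eta_i\}$. Then $\mu_j(E_i)\le2^{-i-2}$ for $j<i$. Choose a Borel set
$$B_i\subset E_i\setminus\bigcup_{l>i}E_l$$
that differs from the right-hand side by a $\mu_i$-null set and on which $f_i$ is Borel. The sets $B_i$ are disjoint, and $\mu_i(E_i\setminus B_i)\le1/8$. There is therefore a plan $f\in F$ that equals $f_i$ on $B_i$ for every $i$.

Put $P_i=1_{B_i}L_{f_i}$ and $\chi_i=\eta_i+1_{E_i\setminus B_i}$. Then $\mu_i(\chi_i)\le1/4$. Outside $B_i$ we have $h_i\le\chi_i$, so on all of $S$
$$h_i\le P_ih_i+\chi_i,\qquad h_i\le1_{B_i}+\chi_i.$$
Iteration yields
$$h_i\le P_i^n1_{B_i}+\sum_{k=0}^nP_i^k\chi_i.$$
The kernel $P_i$ is dominated both by $L_{f_i}$ and by $L_f$. Evaluating at $s_i$ for $n\le i$, we get $3/4\le L_f^n1_{B_i}(s_i)+\mu_i(\chi_i)$. Thus
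$$\|L_f^n1_{B_i}\|\ge1/2\qquad(i\ge n).$$

As the $B_i$ are disjoint, $\sum_i|\varphi(1_{B_i})|\le\|\varphi\|$ for every continuous linear functional $\varphi$ on $\mathcal B$. So $1_{B_i}\to0$ weakly, and $\|T1_{B_i}\|\to0$ for every compact operator $T$. It follows that $\|L_f^n-T\|\ge1/2$ for all $n$ and all compact $T$. Hence $\rho_e(f)\ge1$, contrary to the hypothesis. ∎

The following two lemmas replace compactness of $U$. In both, $1$ is anchored by $(\mu,c)$ and $Y$ is absorbing.

**Lemma 5.2.** *Let $\varepsilon>0$, and let $u,v\in\mathcal A(Y)$ satisfy $u\le U_Yu+\varepsilon$ and $U_Yv\le v$. If $\mu\{u>v>0\}\le c/2$, then*
$$\|(u-v)^+\|\le\frac2c\big(\varepsilon+\mu(u1_{\{v=0\}})\big).$$

*Proof.* Choose a rule with $u\le L_fu+2\varepsilon$. On $Y$ we have $v\ge L_fv$, and $y=(u-v)^+$ vanishes outside $Y$. Hence $y\le L_fy+2\varepsilon$. If $c\|y\|<2\varepsilon$, there is nothing to prove. Otherwise (5.1) applies and gives
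$$c\|y\|\le\mu(y)\le\mu(u1_{\{v=0\}})+\tfrac c2\|y\|.\qquad∎$$

**Lemma 5.3.** *If $v\in\mathcal A(Y)$ and $U_Yv\le v$, then $U_Y^nv$ converges uniformly.*

*Proof.* We may assume $\|v\|\le1$. The functions $g_n=U_Y^nv$ decrease to some $g\in\mathcal A(Y)$, and $U_Yg\le g$. Put $d_n=g_n-g$, and suppose that $d=\lim\|d_n\|>0$.

Let $\eta=cd/2$ and $\theta=1-c/2$, and fix $N$ with $\theta^N\le\eta$. Choose rules $f_n$ with $g_{n+1}\le L_{f_n}g_n+\eta$. Since $L_{f_n}g\le g$ on $Y$, we have
$$d_{n+1}\le L_{f_n}d_n+\eta.\tag{5.2}$$
Define
$$y_n=\max_{0\le i\le N}\theta^{N-i}d_{n+i}.$$
Then $y_n\le d_n$ and $\|y_n\|\ge\|d_{n+N}\|\ge d$.

For given $s$, let $i$ be the least index attaining the maximum. If $i=0$, then $y_n(s)\le\theta^N\le\eta$. If $i\ge1$, then (5.2) gives
$$\theta y_n(s)=\theta^{N-(i-1)}d_{n+i}(s)\le L_{f_{n+i-1}}y_n(s)+\eta.$$
Piecing these rules together, we obtain a rule $f$ with $\theta y_n\le L_fy_n+\eta$. Therefore
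$$y_n\le L_fy_n+\tfrac c2\|y_n\|+\tfrac c2d\le L_fy_n+c\|y_n\|.$$
By (5.1), $\mu(d_n)\ge\mu(y_n)\ge cd$ for every $n$. This contradicts $d_n\downarrow0$. ∎

For applications we record a standard bound for $\rho_e^*$.

**Lemma 5.4.** *Suppose that $Q=Q'+Q''$ with non-negative Borel kernels such that $Q'(s,a,\cdot)\le m$ and $Q''(s,a,S)\le\alpha$ on $D$, where $m$ is a finite measure. Then $\rho_e^*\le\alpha$.*

*Proof.* Write $L_f=L'+L''$ accordingly. A bounded sequence $(u_n)$ in $\mathcal B$ has a subsequence converging weakly in $L^2(m)$. Along it, $L'u_n$ converges boundedly and pointwise. Both $L'$ and $L''$ preserve this kind of convergence, and $L'$ turns it into uniform convergence because $|L'u|\le m(|u|)$. So every product containing $L'$ twice is compact. The other terms of $(L'+L'')^n$ have total norm at most $\alpha^n+nb\alpha^{n-1}$. ∎

## 6. The Equation Uh = ρh

**Theorem 6.1.** *Let $Y$ be absorbing, and suppose that $\lambda=\rho^*(Y)$ is positive and anchored. Then there is $h\in\mathcal A(Y)$ with $\|h\|=1$ and $U_Yh=\lambda h$. If Assumption C holds and $Y$ is Borel, $h$ can be chosen Borel.*

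*Proof.* Let $\lambda=1$ be anchored by $(\mu,c)$. Take $z_j\uparrow1$ in $(0,1)$ and put $u_j=H_{z_j}/\|H_{z_j}\|$. By Lemma 4.2,
$$\|u_j\|=1,\qquad z_jU_Yu_j\le u_j\le U_Yu_j+(1-z_j).\tag{6.1}$$

Passing to a subsequence, we may assume that $u_j$ converges weakly in $L^2(\mu)$. By Mazur's theorem there are finite convex combinations $v_n$ of $u_n,u_{n+1},\dots$ that converge $\mu$-almost everywhere to the weak limit. Define
$$v=\liminf_n v_n\in\mathcal A(Y)$$
at every point of $S$. Subadditivity and (6.1) give $z_nU_Yv_n\le v_n$. Hence $U_Yv\le v$ by (4.2). Since $v$ is a version of the weak limit,
$$\mu(u_j1_{\{v=0\}})\to0.$$

Choose $M\ge1$ with $\mu\{0<v<1/M\}\le c/2$. As $u_j\le1$, the set $\{u_j>Mv>0\}$ is contained in $\{0<v<1/M\}$. Lemma 5.2, applied to $u_j$ and $Mv$, shows that
$$\varepsilon_j=\|(u_j-Mv)^+\|\to0.$$
Iterating the last inequality of (6.1), we find for fixed $n$
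$$u_j\le U_Y^nu_j+nb^n(1-z_j)\le MU_Y^nv+b^n\varepsilon_j+nb^n(1-z_j).$$
Take norms and let $j\to\infty$. This yields $\|U_Y^nv\|\ge1/M$ for every $n$.

By Lemma 5.3, $U_Y^nv$ converges uniformly to some $g\in\mathcal A(Y)$. Thus $\|g\|\ge1/M$, and $U_Yg=g$ because $U_Y$ is Lipschitz. Put $h=g/\|g\|$. Under the additional hypotheses, $u_j$, $v$ and $g$ are Borel. ∎

Taking $Y=S$ in Theorem 6.1 and $\lambda=\rho^*$ in Theorem 5.1, we obtain the main result.

**Theorem 6.2.** *If $\rho^*>0$, at least one of the following holds.*

(a) *There is $f\in F$ with $\rho_e(f)=\rho(f)=\rho^*$.*

(b) *There is an upper semianalytic $h\ge0$ with $\|h\|=1$ and $Uh=\rho^*h$. Under Assumption C it can be chosen Borel.*

A solution of the equation provides good stationary plans.

**Lemma 6.3.** *Let $Y$ be absorbing, $\lambda>0$, and let $h\in\mathcal A(Y)$ satisfy $\|h\|=1$ and $U_Yh=\lambda h$. For each $\varepsilon\in(0,1)$ there is a rule $f_0$ such that every rule $f$ agreeing with $f_0$ on $\{h>0\}$ satisfies*
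$$L_f^n1\ge(1-\varepsilon)^n\lambda^nh\qquad(n\ge0).$$
*If Assumption C holds and $h$ is Borel, one can take $\varepsilon=0$ and $f_0\in F$.*

*Proof.* On the set $\{2^{-i-1}<h\le2^{-i}\}$ use a rule from Lemma 3.1(a) with $\eta=\varepsilon\lambda2^{-i-1}$. In the second case use Lemma 3.1(b). Then $L_fh\ge(1-\varepsilon)\lambda h$ on $\{h>0\}$, and trivially elsewhere. Iterate, and use $h\le1$. ∎

## 7. Stationary Plans and Condition K

**Theorem 7.1.** *One has $\rho^*=\sup_{f\in F}\rho(f)$. Under Assumption C the supremum is attained.*

*Proof.* This is clear if $\rho^*=0$ or if (a) of Theorem 6.2 holds. In case (b), choose $s$ with $h(s)>0$. Lemma 6.3, followed by Lemma 4.1 with $p=\delta_s$, gives $f\in F$ with
$$L_f^n1(s)\ge(1-\varepsilon)^n(\rho^*)^nh(s)\qquad(n\ge0).$$
So $\rho(f)\ge(1-\varepsilon)\rho^*$. Under Assumption C we may take $\varepsilon=0$. ∎

In particular, K always holds if and only if $\sup_f\rho(f)<1$. Under Assumption C no uniformity in $f$ is needed.

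**Theorem 7.2.** *Under Assumption C the following are equivalent.*

(a) *Condition K holds.*

(b) *There are a bounded Borel function $w\ge1$ and $\alpha<1$ with $Uw\le\alpha w$.*

(c) *For each $f\in F$, the return $\sum_{n\ge0}L_f^n1$ for the reward $1$ is a bounded function.*

(d) *For each $f\in F$ there is an $n$ with $\|L_f^n1\|<1$.*

*If moreover $\rho_e(f)<1$ for each $f\in F$, these are also equivalent to*

(e) *$L_f^n1(s)\to0$ for each $f\in F$ and each $s\in S$.*

*Proof.* If (a) holds, choose $z>1$ with $z\rho^*<1$. Then $w=H_z$ satisfies (b) with $\alpha=1/z$. Clearly (b) implies (c).

If $w_f=\sum_nL_f^n1$ is bounded, then $L_fw_f=w_f-1\le(1-1/\|w_f\|)w_f$. As $w_f\ge1$, this gives (d). Statement (d) says that $\rho(f)<1$ for each $f$, so it implies (a) by Theorem 7.1.

Obviously (c) implies (e). Finally, suppose that all $\rho_e(f)<1$ and that $\rho^*\ge1$. Then (b) of Theorem 6.2 holds, and Lemma 6.3 gives $f\in F$ with $L_f^n1\ge h$ for all $n$. So (e) fails. ∎

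Thus, in Schäl's models with compact action sets, K is exactly the requirement that every stationary plan have a bounded return whenever the reward is bounded.

## 8. Optimal and ε-Optimal Plans

We now fix the initial state and study the optimal growth rate
$$\gamma(s)=\limsup_nG_n(s)^{1/n}.$$
No plan has a larger growth rate from $s$. If $\beta=e^r$, then $\log\gamma$ is the limiting optimal risk-sensitive reward per stage.

**Theorem 8.1.** *There are at most countably many (possibly no) disjoint universally measurable sets $Z_k$, numbers $\lambda_1\ge\lambda_2\ge\dots>\rho_e^*$, and functions $h_k:Z_k\to(0,1]$ with the following properties.*

(a) *$\gamma\le\rho_e^*$ outside $\bigcup_kZ_k$. For each $\lambda>\rho_e^*$, only finitely many $k$ have $\lambda_k\ge\lambda$.*

(b) *There are constants $M_k$ and $d_k$ such that*
$$h_k(s)\lambda_k^n\le G_n(s)\le M_kn^{d_k}\lambda_k^n\qquad(s\in Z_k,\ n\ge1).$$

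(c) *For each $\varepsilon\in(0,1)$ there is a single rule $f$ such that*
$$L_f^n1(s)\ge h_k(s)(1-\varepsilon)^n\lambda_k^n\qquad\text{for all }k,\ s\in Z_k,\ n\ge1.$$
*If this is required only for almost all $s$ under a given probability, $f$ can be chosen in $F$.*

(d) *Under Assumption C the sets $Z_k$ are Borel, and the inequality in* (c) *holds for all $k$, $s\in Z_k$ and $n$, with $\varepsilon=0$ and a single $f\in F$.*

*Proof.* By Theorem 5.1, every number greater than $\rho_e^*$ is anchored. Put $Y_1=S$, and suppose the absorbing set $Y_k$ has been defined. If $\rho^*(Y_k)\le\rho_e^*$, stop. Otherwise put $\lambda_k=\rho^*(Y_k)$, take $h_k\in\mathcal A(Y_k)$ from Theorem 6.1, and set
$$Z_k=\{h_k>0\},\qquad Y_{k+1}=Y_k\setminus Z_k.$$
For $s\in Y_{k+1}$ and $a\in D_s$ we have $Qh_k(s,a)\le\lambda_kh_k(s)=0$. So $Y_{k+1}$ is absorbing. Under Assumption C all these objects are Borel.

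Let $\lambda>\rho_e^*$ be anchored by $(\mu,c)$. If $\lambda_k\ge\lambda$, some rule satisfies $h_k\le\lambda^{-1}L_fh_k+c$. Hence $\mu(Z_k)\ge\mu(h_k)\ge c$. The $Z_k$ being disjoint, there are at most $1/c$ such indices. Consequently the construction stops, or else $\lambda_k\downarrow\rho_e^*$. Since $\gamma\le\rho^*(Y_k)$ on $Y_k$, this proves (a).

For (c) and (d), use on each $Z_k$ the rule given by Lemma 6.3 for $h_k$, and use a fixed member of $F$ elsewhere. The last sentence of (c) follows from Lemma 4.1. The lower bound in (b) follows from $\lambda_k^nh_k=U_{Y_k}^nh_k\le G_n$.

It remains to prove the upper bound. Fix $k$ and divide $\beta$ by $\lambda_k$. Then $\lambda_k=1$, and this number is anchored by some $(\mu,c)$. Let $d$ be the number of indices $l\ge k$ with $\lambda_l=1$, so that $\rho^*(Y_{k+d})<1$. For $0<z<1$ let $H_z$ be the function of Lemma 4.2 for $Y_k$, and put $R_l=\|1_{Y_l}H_z\|$. By that lemma, $R_{k+d}$ is bounded uniformly in $z$. We claim that
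$$R_l\le\text{const}\cdot\frac{1+R_{l+1}}{1-z}\qquad(k\le l<k+d),\tag{8.1}$$
with a constant independent of $z$.

Write $H=1_{Y_l}H_z$ and $h=h_l$. Choose $\delta\in(0,1)$ with $\mu\{0<h<\delta\}\le c/2$. Let $t$ be the supremum of $H/h$ on $\{h\ge\delta\}$; it is positive and finite. Apply Lemma 5.2 on $Y_l$ with $u=H$, $v=th$ and $\varepsilon=1$. It gives
$$H\le th+R',\qquad R'=\tfrac2c(1+R_{l+1}).$$
On $Y_l$ it follows that
$$H=1+zU_{Y_l}H\le1+zth+bR'.$$
Dividing by $h$ on $\{h\ge\delta\}$, we get $t\le zt+(1+bR')/\delta$. Together with $R_l\le t+R'$, this proves (8.1).

Therefore $R_k\le\text{const}\cdot(1-z)^{-d}$. On $Y_k$ we have $G_n\le z^{-n}R_k$, and the choice $z=n/(n+1)$ gives (b) with $d_k=d$. ∎

**Corollary 8.2.** *Suppose that Assumption C holds and that $\rho_e^*=0$; the latter is the case if $Q(s,a,\cdot)\le m$ on $D$ for some finite measure $m$. Then there is $f\in F$ such that*
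$$\lim_n\big(L_f^n1(s)\big)^{1/n}=\lim_nG_n(s)^{1/n}\qquad\text{for every }s\in S.$$

*Proof.* Use Lemma 5.4 and Theorem 8.1. Outside $\bigcup_kZ_k$ both limits are zero. ∎

If every stationary plan obeys a multiplicative ergodic theorem, with constants that may depend on the plan, the usual optimality equation of risk-sensitive control is solvable.

**Corollary 8.3.** *Let Assumption C hold. Suppose that for each $f\in F$ we have $\rho(f)>0$, and that $\rho(f)^{-n}L_f^n$ converges in operator norm to an operator $u\mapsto\nu_f(u)h_f$ of rank one with $\inf h_f>0$. Then there is a bounded Borel function $v$ with*
$$\log\rho^*+v(s)=\max_{a\in D_s}\log\int q(s,a,dt)\,\beta(s,a,t)\,e^{v(t)}\qquad(s\in S).$$

*Proof.* For large $n$ the distance from $\rho(f)^{-n}L_f^n$ to a compact operator is less than one. Hence $\rho_e(f)<\rho(f)\le\rho^*$ for each $f$. Theorem 6.2 gives a Borel solution $h$, and Lemma 3.1(b) gives $f\in F$ with $L_fh=\rho^*h$. Then $\rho(f)=\rho^*$, so $h=\nu_f(h)h_f$. As $h\ge0$ and $h\ne0$, it follows that $\inf h>0$. Put $v=\log h$. ∎

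## 9. Examples

**Example 9.1.** Let there be one state, with actions $a\in(0,1)$ and $\beta=a$. Every stationary plan has $\rho(f)<1$, while $\rho^*=1$. So compactness cannot be omitted from Theorem 7.2, nor from the second assertion of Theorem 7.1.

**Example 9.2.** Let the states be $x_1,x_2,\dots$ and $y_0,y_1,\dots$, with deterministic transitions. At $x_i$ one may move to $x_{i+1}$ with $\beta=1/2$, or to $y_{i^2}$ with $\beta=1$. From $y_j$, $j\ge1$, the system moves to $y_{j-1}$ with $\beta=1$. At $y_0$ it stays, with $\beta=0$. Assumption C holds.

Leaving the $x$-states at $x_i$ with $i=\lceil\sqrt n\,\rceil$ shows that $G_n(x_1)\ge2^{-\lceil\sqrt n\,\rceil}$. Hence $\gamma(x_1)=\rho^*=1$. Yet every $f\in F$ has growth rate $1/2$ or $0$ from $x_1$.

A bounded solution $h\ge0$ of $Uh=h$ vanishes at all $y_j$ and satisfies $h(x_{i+1})=2h(x_i)$, so $h=0$. By Theorem 6.2, $\rho_e^*=1$. Thus alternative (a) of that theorem is needed, and Theorem 8.1 does not extend to the states with $\gamma(s)=\rho_e^*$. The example also satisfies (e) of Theorem 7.2 but not K.

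**Example 9.3.** Let $S=\{0,1\}^{\mathbb N}$ carry the fair coin measure $m$, let $D_s=\mathbb N$, and let $B_k$ be the set of sequences whose $k$-th coordinate is $1$. Put $q(s,k,\cdot)=m(\cdot\mid B_k)$ and $\beta(s,k,t)=1_{B_k}(s)$. Then $Q\le2m$, so every $L_f^2$ is compact.

By induction, $U^n1_{B_k}$ equals $1$ on $B_k$, and equals $1-2^{-n}$ at every non-zero sequence outside $B_k$. For fixed $n$ these functions have mutual distance $2^{-n}$. So no iterate of $U$ is compact, although $\rho_e^*=0$ and Theorem 8.1 covers every state with $\gamma(s)>0$.
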